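# Tabular Softmax Actor-Critic for Pseudoconcave Ratio Optimization: Global Convergence with One Recurrent State

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study ratio optimization over finite controlled Markov chains in which one state is recurrent under every policy. The objective may be any twice continuously differentiable pseudoconcave function of finitely many long-run averages, such as the Omega ratio or a smooth concave utility. We prove that two-timescale actor-critic, with a tabular softmax actor, a tabular TD(0) critic and decreasing stepsizes, converges almost surely to the globally optimal value from every initialization. The algorithm follows a single trajectory and uses no projection, regularization or forced exploration. The parametrization need not have a Lipschitz inverse, and state frequencies may tend to zero. Exact softmax policy gradient with a small constant stepsize also converges globally, at asymptotic rate $O(1/t)$ if the objective is concave or has nonvanishing gradient. For the Sharpe and Sortino ratios with positive risk, all limit points are first-order optimal.**

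***Index Terms*—reinforcement learning, actor-critic, quasiconcave programming, stochastic approximation**

## I. Introduction

Performance in finance and engineering is often measured by a ratio of long-run averages. Suttle, Koppel and Liu [1] model such problems as *Markov ratio optimization processes* (MROPs) and observe that many are quasiconcave in the occupancy measure. They use this *hidden quasiconcavity* to argue that an actor-critic method for the Omega ratio reaches a neighborhood of a global optimum.

Their analysis projects the parameter onto a compact set. Following [2], it also assumes that the map from parameters to occupancy measures has a Lipschitz inverse. Their experiments use the tabular softmax policy, for which these requirements conflict with optimality. The optimum typically gives some actions probability zero. A compact parameter set excludes it, and the inverse map is not Lipschitz near it. It is therefore natural to ask whether hidden quasiconcavity makes the ordinary softmax algorithm globally convergent.

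There are three obstacles. First, the softmax gradient vanishes at every deterministic policy, however poor. Second, for a nonlinear objective the effective reward changes with the policy, so state values need not improve monotonically. Third, the algorithm may almost stop visiting the states in which it has the most to learn, and there both actor and critic may lag arbitrarily far behind.

We show that none of these prevents convergence. We assume a finite model with a state that is recurrent under every policy, and a twice continuously differentiable objective.

- For every pseudoconcave objective, tabular softmax actor-critic with the usual decreasing two-timescale stepsizes converges almost surely (a.s.) to the optimal value. So does the performance realized along its trajectory (Theorem 1).
- Exact gradient ascent with a small constant stepsize $\beta$ also converges globally. If the objective is concave or has nonvanishing gradient, the gap is at most $(1+o(1))|\mathcal S||\mathcal A|/(2\beta t)$ (Theorem 2). The convergence result covers discounted problems with any initial distribution, which answers a question of Agarwal et al. [3].
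- For analytic functions of two averages with nonvanishing gradient, including the Sharpe and Sortino ratios, all limit points of either method are first-order optimal over the whole feasible set.

### A. Related Work

Classical analyses of actor-critic methods establish forms of stationarity [4], [5]. Tabular optimality results use devices such as projection [6] or decaying regularization [7]. For concave and quasiconcave objectives, global guarantees have been obtained from regularity assumptions on the occupancy parametrization [1], [2], [8]–[11], for direct parametrization [12], and for natural gradients [13]. Model-based Sharpe ratio optimization is treated in [14].

For a linear discounted objective, Agarwal et al. [3] prove that exact softmax gradient ascent converges globally when the initial distribution has full support, and they ask whether full support is needed. Under that assumption, Mei et al. [15] obtain the rate $1/t$ and show that it is tight. The transient can be exponentially long [16]. Almost sure global convergence of REINFORCE with a linear objective is known for bandits [17] and finite-horizon problems [18].

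We use several earlier ideas. Conservation of the sum of the logits appears in [3], and the principle that softmax updates explore on their own appears in [17], [18]. Lyapunov functions related to the one in Lemma 6 were used for bandits in [19]. Lemma 1 adapts Mangasarian's observation that the gradient is constant on the solution set of a convex program [20]. The use of critical values [21] and of the Poisson equation [22] is standard in stochastic approximation. The main new argument proves convergence of the values of rarely visited states, without monotonicity and without any comparison between their visit rates.

## II. Problem Formulation

### A. Markov Decision Processes

Let $(\mathcal S,\mathcal A,p)$ be a finite controlled Markov chain with vector reward $r(s,a,s')\in\mathbb R^m$, whose conditional mean is $r(s,a)$. Write $pf(s,a)=\sum_{s'}p(s'|s,a)f(s')$. Let $\Pi$ be the compact set of stationary randomized policies. Each $\pi\in\Pi$ has a transition matrix $P_\pi$ and mean rewards $r_\pi(s)$.

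**Assumption 1.** Some state $o$ is reachable from every state under every deterministic stationary policy. Every state is reachable from $o$ under the uniform policy.

This is the familiar recurrent-state condition [23], with unreachable states discarded. It allows any state other than $o$ to have frequency zero under some policies.

Let $w(s)$ be the largest expected time, starting from $s$, until the first visit to $o$ at a positive time. It is finite [24, Ch. 2] and satisfies

$$w(s)\ge 1+\sum_{s'\ne o}p(s'|s,a)w(s')\qquad\text{for all }s,a. \tag{1}$$

Put $W=\max_s w(s)$. Let $G_\pi(s,s')$ be the expected number of visits to $s'$ before that time. Then $G_\pi\mathbf 1\le w$, and the unique stationary distribution is $d_\pi=G_\pi(o,\cdot)/(G_\pi\mathbf 1)(o)$. Both $G_\pi$ and $d_\pi$ are smooth on all of $\Pi$. If $f$ has $d_\pi$-mean zero, then $h=G_\pi f$ satisfies

$$h-P_\pi h=f,\qquad h(o)=0. \tag{2}$$

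Define $\lambda_\pi(s,a)=d_\pi(s)\pi(a|s)$ and $J(\pi)=\sum_{s,a}\lambda_\pi(s,a)r(s,a)$. The set $\mathcal J=J(\Pi)$ is a polytope [25, Ch. 8].

### B. Markov Ratio Optimization Processes

The goal is to attain $F^*=\max_{\pi}F(J(\pi))$. Taking the components of $r$ to be state-action indicators gives $J(\pi)=\lambda_\pi$, so this includes the objectives $f(\lambda_\pi)/g(\lambda_\pi)$ of [1].

**Assumption 2.** $F$ is twice continuously differentiable on an open set $\mathcal X\supset\mathcal J$, and one of the following holds.

(a) $\mathcal X$ is convex and $F$ is *pseudoconcave* on it: $F(y)>F(x)$ implies $\nabla F(x)\cdot(y-x)>0$.

(b) $m=2$, $F$ is real analytic, and $\nabla F\ne0$ on $\mathcal J$.

Call $x\in\mathcal J$ *first-order optimal* if $\nabla F(x)\cdot(y-x)\le0$ for all $y\in\mathcal J$. Every maximizer has this property, and in case (a) the converse holds.

Case (a) contains concave functions, quasiconcave functions with nonvanishing gradient, and ratios of a concave function to a positive affine one. It also contains ratios of a nonnegative concave function to a positive convex one. Pseudoconcave functions are quasiconcave [26].

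### C. Financial Ratios

Let $R$ be the one-period portfolio return and $\tau$ a target. Suppose that every policy has positive risk, as measured by the relevant denominator.

- The Omega ratio has $r=((R-\tau)^+,(\tau-R)^+)$ and $F(x)=x_1/x_2$. It falls under (a).
- The Sharpe ratio has $r=(R-\tau,(R-\tau)^2)$ and $F(x)=x_1/\sqrt{x_2-x_1^2}$. It falls under (b).
- The Sortino ratio has $r=(R-\tau,((\tau-R)^+)^2)$ and $F(x)=x_1/\sqrt{x_2}$. It also falls under (b).

## III. Algorithm

### A. Policy Gradient

Define the vector-valued relative value and advantage functions

$$V_\pi=G_\pi(r_\pi-J(\pi)),\qquad A_\pi(s,a)=r(s,a)-J(\pi)+pV_\pi(s,a)-V_\pi(s).$$

Stationarity of $\lambda_{\pi'}$ gives

$$J(\pi')-J(\pi)=\sum_{s,a}\lambda_{\pi'}(s,a)A_\pi(s,a). \tag{3}$$

We use $\pi_\theta(a|s)=e^{\theta(s,a)}/Z(s)$, where $Z(s)=\sum_b e^{\theta(s,b)}$ and $\theta\in\mathbb R^{\mathcal S\times\mathcal A}$. By (3), the gradient of $F(J(\pi_\theta))$ is $g_{\pi_\theta}$, where

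$$g_\pi(s,a)=\lambda_\pi(s,a)\,\nabla F(J(\pi))\cdot A_\pi(s,a). \tag{4}$$

This expression is continuous on all of $\Pi$. Call $\pi\in\Pi$ *critical* if $g_\pi=0$.

### B. Actor-Critic Algorithm

Choose any $s_0$, $\theta_0$, $\mu_0\in\mathbb R^m$, and $\omega_0:\mathcal S\to\mathbb R^m$ with $\omega_0(o)=0$. At time $t$, draw $a_t\sim\pi_{\theta_t}(\cdot|s_t)$, observe $s_{t+1}$ and $r_t=r(s_t,a_t,s_{t+1})$, and set

$$\delta_t=r_t-\mu_t+\omega_t(s_{t+1})-\omega_t(s_t), \tag{5}$$

$$\mu_{t+1}=\mu_t+\alpha_t(r_t-\mu_t), \tag{6}$$

$$\omega_{t+1}(s_t)=\omega_t(s_t)+\alpha_t\delta_t\quad\text{if }s_t\ne o, \tag{7}$$

$$\theta_{t+1}=\theta_t+\beta_t\big(\nabla F(\mu_t)\cdot\delta_t\big)\nabla\log\pi_{\theta_t}(a_t|s_t). \tag{8}$$

The other entries of $\omega$ are unchanged. If $\mu_t\notin\mathcal X$, we read $\nabla F(\mu_t)$ as zero.

For the Omega ratio this is the unprojected scheme of [1], written as an ascent, with $\mu$ updated after it is used. The critic features are the indicators of the states other than $o$.

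**Assumption 3.** The stepsizes are deterministic, positive and nonincreasing, with $\alpha_t\le1$, $\sum_t\alpha_t^2<\infty$, $\sum_t\beta_t=\infty$ and $\beta_t/\alpha_t\to0$.

## IV. Theoretical Results

Assumptions 1–3 hold through Section IV-D. We write $\pi_t=\pi_{\theta_t}$ and abbreviate $d_{\pi_t}$, $P_{\pi_t}$, $J(\pi_t)$ as $d_t$, $P_t$, $J_t$, and similarly for other functions of the policy. Conditional expectation given the history through $s_t$ is $\mathbb E_t$. Constants $C,c>0$ may change from line to line and may depend on the sample path.

We use two standard facts.

**(F1)** (Robbins–Siegmund [27].) Suppose $\mathbb E_tY_{t+1}\le(1+\chi_t)Y_t+\phi_t-\psi_t$, with all variables nonnegative and adapted. Then a.s. on the event $\sum_t(\chi_t+\phi_t)<\infty$, the sequence $Y_t$ has a finite limit and $\sum_t\psi_t<\infty$.

**(F2)** Suppose $y_{t+1}\le(1-\gamma_t)y_t+\gamma_tb_t+\zeta_t$, where $\gamma_t\in[0,1]$, $\sum_t\gamma_t=\infty$ and $\sum_t\zeta_t$ converges. Then $\limsup y_t\le\limsup b_t$. This follows by considering $y_t+\sum_{k\ge t}\zeta_k$.

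### A. Hidden Quasiconcavity

There may be a continuum of critical policies, but they give rise to only finitely many linearized problems. When $\nabla F(x)\ne0$, define $n(x)=\nabla F(x)/\|\nabla F(x)\|$ and $\rho(x)=n(x)\cdot x$.

**Lemma 1.** As $\pi$ ranges over the critical policies, $F(J(\pi))$ takes finitely many values. So does the pair $(n(J(\pi)),\rho(J(\pi)))$, where it is defined.

*Proof.* It suffices to consider critical policies whose occupancy measures have a given support. Let $\pi,\pi'$ be two of them, with $x=J(\pi)$ and $x'=J(\pi')$. By (3) and (4),

$$\nabla F(x)\cdot(x'-x)=0=\nabla F(x')\cdot(x-x'). \tag{9}$$

In case (a), this gives $F(x)=F(x')$. Suppose both gradients are nonzero. If $n(x')\cdot v>0$, then $F(x'+\epsilon v)>F(x)$ for small $\epsilon>0$. Pseudoconcavity and (9) then give $n(x)\cdot v>0$. Hence $n(x)=n(x')$, and (9) gives $\rho(x)=\rho(x')$.

In case (b), (9) shows that the points $J(\pi)$ either coincide or lie on one line, with $\nabla F$ normal to that line at each of them. In the latter case there are at most two pairs $(n,\rho)$. The points are critical for the restriction of $F$ to the intersection of the line with $\mathcal J$. An analytic function on a compact segment has finitely many critical values. ∎

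### B. The Critic

The following inequalities replace a lower bound on the state frequencies. Write $\|y\|_\pi^2=\sum_sd_\pi(s)y(s)^2$.

**Lemma 2.** Let $\pi\in\Pi$.

(i) $d_\pi(s)G_\pi(s,s')\le Wd_\pi(s')$ for all $s,s'$.

(ii) If $y(o)=0$, then $2\sum_sd_\pi(s)y(s)(y-P_\pi y)(s)\ge\|y\|_\pi^2/(|\mathcal S|W^2)$.

(iii) Suppose $e(o)=0$ and $\|B\|_\infty\le\eta$. Put $y=(|e|-\eta w)^+$. Then, at every state,

$$y\,\mathrm{sgn}(e)\,(B+P_\pi e-e)\le y\,(P_\pi y-y).$$

*Proof.* Drop the subscript $\pi$.

(i) An excursion from $o$ visits $s$ with probability $G(o,s)/G(s,s)$. Hence $G(o,s')\ge G(o,s)G(s,s')/G(s,s)$, and $G(s,s)\le W$.

(ii) Put $f=y-Py$, so that $y=Gf$. Cauchy–Schwarz gives $y^2\le WG(f^2)$, and (i) gives $\|y\|_\pi^2\le|\mathcal S|W^2\|f\|_\pi^2$. By Jensen's inequality and stationarity,

$$\|f\|_\pi^2\le\sum_{s,s'}d(s)P(s,s')(y(s)-y(s'))^2=2\sum_sd(s)y(s)f(s).$$

(iii) By (1), $P|e|\le\eta(w-1)+Py$. Where $y>0$ we have $|e|=\eta w+y$, and so $\mathrm{sgn}(e)(B+Pe-e)\le\eta+P|e|-|e|\le Py-y$. ∎

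**Lemma 3.** Almost surely, $\mathrm{dist}(\mu_t,\mathcal J)\to0$ and $\sup_t\|\omega_t\|<\infty$.

*Proof.* The sequence $\mu_t$ is deterministically bounded. Fix $v\in\mathbb Q^m$ and let $\rho_v=\max_{x\in\mathcal J}v\cdot x$. The average-reward optimality equation [25, Ch. 8] provides $f$ with $v\cdot r(s,a)+pf(s,a)-f(s)\le\rho_v$. Thus

$$v\cdot r_t\le\rho_v+f(s_t)-f(s_{t+1})+M_t,$$

where $M_t$ is a bounded martingale difference. The series $\sum_t\alpha_t(f(s_t)-f(s_{t+1})+M_t)$ converges a.s., so (F2) gives $\limsup v\cdot\mu_t\le\rho_v$. Every limit point of $\mu_t$ therefore lies in $\mathcal J$.

Now let $e_t$ be one component of $\omega_t$. Choose a deterministic $\eta$ that bounds all components of $r_t-\mu_t$. Put $y_t=(|e_t|-\eta w)^+$ and $L_t=\sum_sy_t(s)^2$. As a function of $e_t$, $L_t$ has the Lipschitz gradient $2y_t\,\mathrm{sgn}(e_t)$. Lemma 2(iii) and the inequality $2y(Py-y)\le P(y^2)-y^2$ give

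$$\mathbb E_tL_{t+1}\le L_t+\alpha_t\big(\mathbb E_t[y_t(s_{t+1})^2]-y_t(s_t)^2\big)+C\alpha_t^2(1+L_t),$$

with $C$ deterministic. Set $Y_t=L_t-\alpha_ty_t(s_t)^2$. Once $\alpha_t\le1/2$, we have $Y_t\ge L_t/2$. Since $|y_{t+1}^2-y_t^2|\le C\alpha_t(1+L_t)$, it follows that

$$\mathbb E_tY_{t+1}\le Y_t+C(\alpha_t^2+\alpha_t-\alpha_{t+1})(1+Y_t).$$

By (F1), $Y_t$ is bounded a.s., and hence so is $e_t$. ∎

Thus $z_t=(\pi_t,\mu_t,\omega_t)$ eventually stays in a compact set on which $\mu\in\mathcal X$. Moreover, $\|\theta_{t+1}-\theta_t\|\le C\beta_t$ and $\|z_{t+1}-z_t\|\le C\alpha_t$.

**Lemma 4.** Let $h(z,s,a,s')$ be locally Lipschitz in $z=(\pi,\mu,\omega)$ for $\mu\in\mathcal X$, and zero for $\mu\notin\mathcal X$. Let $\bar h(z)$ be its mean under $\lambda_\pi(s,a)p(s'|s,a)$. If $\gamma_t>0$ is deterministic, nonincreasing and square summable, then

$$\sum_t\gamma_t\big(h(z_t,s_t,a_t,s_{t+1})-\bar h(z_t)\big)\quad\text{converges a.s.}$$

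*Proof.* Let $k(z,s)$ be the mean of $h$ given $s$, and put $f(z,\cdot)=G_\pi(k(z,\cdot)-\bar h(z))$. By (2), the term in parentheses is a martingale difference plus $f(z_t,s_t)-f(z_t,s_{t+1})$. The martingale series converges because its conditional variances have an a.s. finite sum. The other series converges by summation by parts, since $\sum_t(\gamma_t-\gamma_{t+1}+\gamma_t\alpha_t)<\infty$. ∎

Apply this with $h=r$ and $\gamma_t=\alpha_t$. Since $J_{t+1}-J_t=o(\alpha_t)$, (F2) yields

$$\mu_t-J_t\to0. \tag{10}$$

Next define $\hat Q_t=r+p\omega_t$ and the scalar estimated advantage

$$\hat A_t(s,a)=\nabla F(\mu_t)\cdot\Big(\hat Q_t(s,a)-\sum_b\pi_t(b|s)\hat Q_t(s,b)\Big).$$

From (8),

$$\mathbb E_t[\theta_{t+1}(s,a)-\theta_t(s,a)]=\beta_t\mathbf 1\{s_t=s\}\,\pi_t(a|s)\hat A_t(s,a). \tag{11}$$

A *window sequence* is a sequence of integer intervals $I_k=[i_k,j_k]$ with $i_k\to\infty$. It may depend on the entire sample path. Sums over $I_k$ run over $i_k\le t<j_k$.

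Fix a twice continuously differentiable function $\varphi$ on $\Pi$. The Hessian of $\theta\mapsto\varphi(\pi_\theta)$ is bounded, and its gradient is a Lipschitz function of $\pi_\theta$. Taylor's formula and Lemma 4 show that, a.s., every window sequence satisfies

$$\varphi(\pi_{j_k})-\varphi(\pi_{i_k})=\sum_{I_k}\beta_t\sum_{s,a}\frac{\partial\varphi(\pi_t)}{\partial\theta(s,a)}\lambda_t(s,a)\hat A_t(s,a)+o(1). \tag{12}$$

For $K\subset\mathcal S$, define the learning time spent outside $K$ by

$$T_k(K)=\sum_{I_k}\beta_t\,d_t(\mathcal S\setminus K).$$

The next lemma bounds the critic error relative to this time, however rarely the chain leaves $K$.

**Lemma 5.** Fix $v\in\mathbb R^m$, a set $K$, and a smooth map $\pi\mapsto U_\pi\in\mathbb R^{\mathcal S}$. Suppose that $U_\pi(o)=0$ and that $U_\pi$ depends only on the rows $\pi(\cdot|s)$ with $s\notin K$. Put

$$e_t=v\cdot\omega_t-U_t,\qquad B_t=v\cdot(r_{\pi_t}-\mu_t)+P_tU_t-U_t.$$

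Almost surely, every window sequence on which $B_t\to0$ uniformly satisfies

$$\sum_{I_k}\beta_t\sum_{s\notin K}d_t(s)\,(P_t|e_t|)(s)=o(1+T_k(K)).$$

*Proof.* Fix a rational $\eta>0$. Put $y_t=(|e_t|-\eta w)^+$ and $L_t=\sum_sy_t(s)^2$. Only row $s_t$ of the policy changes at time $t$, so

$$L_{t+1}-L_t\le2\alpha_ty_t(s_t)\,\mathrm{sgn}(e_t(s_t))\,v\cdot\delta_t+C\beta_t\mathbf 1\{s_t\notin K\}+C\alpha_t^2.$$

We have $\mathbb E_t[v\cdot\delta_t]=(B_t+P_te_t-e_t)(s_t)$, and $\|B_t\|_\infty\le\eta$ on $I_k$ for large $k$. Sum over $I_k$, replace the first two terms by their stationary means using Lemma 4, and apply Lemma 2(iii) and (ii). Since $L_t$ is bounded,

$$\sum_{I_k}\alpha_t\|y_t\|_{\pi_t}^2\le C(1+T_k(K)).$$

With $\beta_t$ in place of $\alpha_t$, the sum is therefore $o(1+T_k(K))$. Finally, $|e_t|\le\eta(W+1)+y_t^2/\eta$, so stationarity gives

$$\sum_{s\notin K}d_t(s)(P_t|e_t|)(s)\le\eta(W+1)\,d_t(\mathcal S\setminus K)+\|y_t\|_{\pi_t}^2/\eta.$$

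Sum with weights $\beta_t$ and divide by $1+T_k(K)$. Let $k\to\infty$ and then $\eta\to0$. ∎

### C. Exploration

**Lemma 6.** Almost surely, for all $s$ and $a$,

$$\sum_t\beta_t\mathbf 1\{s_t=s\}=\infty\qquad\text{and}\qquad\liminf_t\hat A_t(s,a)\le0.$$

*Proof.* Fix $s$, and put

$$u_t(a)=e^{-\theta_t(s,a)},\qquad\nu_t=\beta_t\mathbf 1\{s_t=s\}/Z_t(s).$$

The increment of $\theta_t(s,a)$ has conditional second moment at most $C\beta_t^2\mathbf 1\{s_t=s\}\pi_t(a|s)$. We combine this with (11), the identity $u_t(a)\pi_t(a|s)=1/Z_t(s)$, and the bound $e^{-x}\le1-x+x^2$ for $|x|\le1$. For large $t$,

$$\mathbb E_tu_{t+1}(a)-u_t(a)\le\nu_t\big(-\hat A_t(s,a)+C\beta_t\big). \tag{13}$$

The probability of the action has cancelled from the right side. Below, (F1) is applied to the positive and negative parts of this conditional drift.

Call $s$ *active* if $\sum_t\beta_t\mathbf 1\{s_t=s\}=\infty$. Suppose $\sum_t\nu_t<\infty$. By (13) and (F1), every $u_t(a)$ is bounded, so every logit at $s$ is bounded below. Update (8) preserves $\sum_a\theta_t(s,a)$, so the logits are also bounded above. Then $Z_t(s)$ is bounded and $s$ is not active. Thus

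$$s\text{ active}\quad\Longrightarrow\quad\sum_t\nu_t=\infty. \tag{14}$$

Let $s$ be active, and suppose that $\sum_t\beta_t\mathbf 1\{s_t=s\}\pi_t(a|s)<\infty$ for some $a$. The conditional mean absolute increment of $\theta_t(s,a)$ is at most $C$ times the summand. By (F1), applied to the accumulated absolute increments, this logit converges. Hence $u_t(a)$ is bounded, and

$$\sum_t\nu_t=\sum_t\beta_t\mathbf 1\{s_t=s\}\pi_t(a|s)u_t(a)<\infty.$$

This contradicts (14).

Consequently, if $s$ is active and $p(s'|s,a)>0$ for some $a$, then $\sum_t\beta_t\mathbb E_t\mathbf 1\{s_{t+1}=s'\}=\infty$. Removing the conditional expectation changes this series by a convergent martingale. Shifting the index changes it by a bounded amount. So $s'$ is active. Some state is active because $\sum_t\beta_t=\infty$, and Assumption 1 now makes every state active.

Finally, if $\liminf_t\hat A_t(s,a)>0$, then (13) and (F1) give $\sum_t\nu_t<\infty$. This again contradicts (14). ∎

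### D. Convergence

Lemma 6 excludes an advantage that stays bounded away from zero from above. To use it, we must also exclude oscillation of the value functions. A deterministic lemma lets us choose where to look for a contradiction.

Let $x_t\in\mathbb R^{\mathcal S}$ be bounded, with $x_{t+1}-x_t\to0$. Call a window sequence *falling* if there is $c>0$ such that $\min_s(x_{j_k}(s)-x_{i_k}(s))\le-c$ for every $k$. A *refinement* consists of one subinterval of each window in a subsequence.

**Lemma 7.** Fix $s\in\mathcal S$ and $v\in\mathbb R$. Every falling sequence has a falling refinement on which either $|x_t(s)-v|$ is bounded away from zero, or $x_t(s)\to v$ uniformly.

*Proof.* Suppose there is no refinement of the first kind. Fix $\eta>0$, and call $t$ *near* if $|x_t(s)-v|<\eta$. Consider the subintervals of $I_k$ with no near time in their interior. The largest decrease of any coordinate across such a subinterval tends to zero as $k\to\infty$. Otherwise, removing the endpoints would give a refinement of the first kind.

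For large $k$, the window $I_k$ therefore contains near times. Let $I_k'$ run from the first to the last. Some coordinate falls by at least $c/2$ across $I_k'$.

If $x_t(s)\ge v+2\eta$ at some $t\in I_k'$, this coordinate falls by $\eta$ between $t$ and the next near time. If $x_t(s)\le v-2\eta$, it has fallen by $\eta$ since the previous near time. Both are impossible for large $k$, so $|x_t(s)-v|<2\eta$ on $I_k'$. A diagonal choice with $\eta\to0$ gives a refinement of the second kind. ∎

**Theorem 1.** Let Assumptions 1–3 hold. For every initialization of (5)–(8), almost surely every limit point of $J(\pi_t)$ is first-order optimal. Under Assumption 2(a),

$$F(J(\pi_t))\to F^*\qquad\text{and}\qquad F\Big(\frac1t\sum_{k<t}r_k\Big)\to F^*\qquad\text{a.s.}$$

*Proof.* We apply the preceding lemmas to countably many deterministic choices of their data, and fix a sample path on which all the conclusions hold.

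*Step 1: The objective converges and the gradient vanishes.* Apply Lemma 5 with $K=\emptyset$ to each component of $V_\pi$. The residual is a component of $J_t-\mu_t$, which tends to zero by (10). It follows that

$$\sum_{I_k}\beta_t\|\lambda_t\hat A_t-g_t\|=o(1+T_k(\emptyset)).$$

By (12), every window sequence satisfies

$$F(J_{j_k})-F(J_{i_k})=\sum_{I_k}\beta_t\|g_t\|^2+o(1+T_k(\emptyset)). \tag{15}$$

Suppose $F(J_t)$ does not converge. By Lemma 1, it then falls by a fixed amount infinitely often while staying in a closed interval that contains no critical value. On these windows $\|g_t\|\ge c$ by compactness. The right side of (15) is then at least $-o(1)$, a contradiction.

Now suppose $\|g_{i_k}\|\ge c$ along a sequence of times. The policy moves by $O(\beta_t)$ at each step. Hence $\|g_t\|\ge c/2$ on windows that start at $i_k$ and have $T_k(\emptyset)$ tending to a sufficiently small positive constant. By (15), this contradicts the convergence of $F(J_t)$. Therefore $g_t\to0$.

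*Step 2: Reduction to one linear reward.* Suppose, for a contradiction, that some limit point of $J_t$ is not first-order optimal. Then $\nabla F\ne0$ at every limit point. In case (b) this is assumed. In case (a), all limit points have the same suboptimal value, whereas a point with zero gradient is optimal.

The limit set of $J_t$ is connected, because $J_{t+1}-J_t\to0$. By Step 1 and Lemma 1, the continuous map $(n,\rho)$ takes finitely many values on it, and so is constant. Denote the constant by $(n,\rho)$ as well. By (10),

$$\nabla F(\mu_t)=c_t(n+o(1)),\qquad n\cdot\mu_t\to\rho,\qquad n\cdot J_t\to\rho, \tag{16}$$

where $c\le c_t\le C$ for large $t$. Put $\bar r=n\cdot r-\rho$. By our supposition,

$$\text{some policy has positive long-run average reward for }\bar r. \tag{17}$$

Set $x_t=n\cdot V_t$. Then $x_t(o)=0$, and at every state

$$x_t=\bar r_{\pi_t}+P_tx_t+o(1). \tag{18}$$

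*Step 3: The values $x_t$ converge.* Let $\mathbb F$ be the countable field generated by the numbers $p(s'|s,a)$ and $\bar r(s,a)$. Call a state $s$ *frozen* on a window sequence if $x_t(s)$ converges uniformly on the windows to an element of $\mathbb F$. The state $o$ is always frozen.

Suppose $x_t$ does not converge. Then a falling sequence exists. Choose one whose set $K$ of frozen states is as large as possible, and let $\xi\in\mathbb F^K$ be their limits. Define $U_\pi$ by

$$U_\pi=\xi\ \text{ on }K,\qquad U_\pi=\bar r_\pi+P_\pi U_\pi\ \text{ outside }K.$$

There are only countably many possibilities for $(n,\rho,K,\xi)$, so we may apply (12) and Lemma 5 to this map. By (18), $U_t-x_t\to0$ uniformly on the windows. By (16) and (18), the residual $B_t$ of Lemma 5, with $v=n$, also tends to zero uniformly there.

The set

$$\mathcal V=\{U_\sigma(s):\ \sigma\text{ deterministic},\ s\notin K\}$$

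is a finite subset of $\mathbb F$. Apply Lemma 7 successively to each $s\notin K$ and each $v\in\mathcal V$. Its second alternative would enlarge $K$. After refinement, we may therefore assume that for some $\epsilon>0$,

$$\mathrm{dist}(U_t(s),\mathcal V)\ge\epsilon\qquad\text{for all }s\notin K,\ t\in I_k. \tag{19}$$

For $s\notin K$, define

$$A^U_\pi(s,a)=\bar r(s,a)+pU_\pi(s,a)-U_\pi(s),\qquad q_\pi(s)=\sum_a\pi(a|s)^2A^U_\pi(s,a)^2.$$

Let $G^K_\pi(s,s')$ be the expected number of visits to $s'$ before entering $K$. Then $G^K_\pi\le G_\pi$ and $G^K_\pi(s,s)\ge1$.

Suppose $(G^K_\pi q_\pi)(s)=0$. Then $A^U_\pi$ vanishes on every state-action pair that $\pi$ can reach from $s$ before entering $K$. Any deterministic policy $\sigma$ that uses only actions supported by $\pi$ has $U_\sigma(s)=U_\pi(s)$, so $U_\pi(s)\in\mathcal V$.

By compactness, (19) therefore implies $(G^K_tq_t)(s)\ge c$ on the windows, for all $s\notin K$. Multiply by $d_t(s)$, sum over $s\notin K$, and apply Lemma 2(i). This gives

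$$\sum_{s\notin K}d_t(s)q_t(s)\ge c\,d_t(\mathcal S\setminus K). \tag{20}$$

For $s,s'\notin K$, differentiating the equation for $U_\pi$ gives

$$\frac{\partial U_\pi(s)}{\partial\theta(s',a)}=G^K_\pi(s,s')\,\pi(a|s')A^U_\pi(s',a).$$

The derivatives for $s'\in K$ are zero. With $e_t=n\cdot\omega_t-U_t$, (16) gives, for $s'\notin K$,

$$|\hat A_t(s',a)-c_tA^U_t(s',a)|\le o(1)+C\big(p|e_t|(s',a)+P_t|e_t|(s')\big).$$

Substitute these into (12) and use Lemma 5. For every $s\notin K$,

$$U_{j_k}(s)-U_{i_k}(s)=\sum_{I_k}\beta_tc_t\sum_{s'\notin K}G^K_t(s,s')d_t(s')q_t(s')+o(1+T_k(K)). \tag{21}$$

Sum (21) over $s\notin K$. The left side is bounded, and by (20) the main term is at least $cT_k(K)$. Hence $T_k(K)$ is bounded, so the error in (21) is $o(1)$.

The main term in (21) is nonnegative for each $s$. Thus no coordinate outside $K$ falls by more than $o(1)$, and the coordinates in $K$ are frozen. This contradicts the choice of a falling sequence. Therefore $x_t$ has a limit $x_\infty$.

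*Step 4: Optimality.* Now put $e_t=n\cdot\omega_t-x_\infty$. For $s\ne o$, let $\gamma_t=\alpha_t\mathbf 1\{s_t=s\}$. By (7), (16) and (18),

$$e_{t+1}(s)=(1-\gamma_t)e_t(s)+\gamma_t\big(P_te_t(s)+o(1)\big)+\zeta_t,$$

where $\sum_t\zeta_t$ is a convergent martingale series. Lemma 6 gives $\sum_t\gamma_t=\infty$.

Let $E=\max_s\limsup_t|e_t(s)|/w(s)$. By (F2) and (1), $\limsup_t|e_t(s)|\le E(w(s)-1)$ for every $s$. This forces $E=0$. Using (18) once more, we get

$$\hat A_t(s,a)=c_t\big(\bar r(s,a)+px_\infty(s,a)-x_\infty(s)+o(1)\big).$$

By Lemma 6, $\bar r(s,a)+px_\infty(s,a)-x_\infty(s)\le0$ for all $s,a$. Averaging under any $\lambda_\pi$ shows that every policy has nonpositive average reward for $\bar r$. This contradicts (17) and proves the first assertion.

In case (a), $J_t$ therefore approaches the set of maximizers, which is compact and convex. Lemma 4 with $\gamma_t=1/(t+1)$ and Kronecker's lemma give $t^{-1}\sum_{k<t}(r_k-J_k)\to0$. The realized averages thus approach the same set. ∎

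### E. Exact Gradients

Let $L>0$ bound the norm of the Hessian of $\theta\mapsto F(J(\pi_\theta))$.

**Theorem 2.** Let Assumptions 1 and 2 hold, and let $\theta_{t+1}=\theta_t+\beta g_t$ with $0<\beta\le1/L$. For every $\theta_0$, all limit points of $J_t$ are first-order optimal. Under Assumption 2(a), $F(J_t)\to F^*$. If, in addition, $F$ is concave or $\nabla F\ne0$ on $\mathcal J$, then

$$\limsup_{t\to\infty}\ t\,\big(F^*-F(J_t)\big)\le\frac{|\mathcal S||\mathcal A|}{2\beta}. \tag{22}$$

*Proof.* Smoothness gives

$$F(J_{t+1})-F(J_t)\ge\tfrac\beta2\|g_t\|^2. \tag{23}$$

Hence $F(J_t)$ converges and $g_t\to0$, which replaces Step 1. Follow the rest of the proof of Theorem 1 with $\mu_t=J_t$, $\omega_t=V_t$ and $\beta_t=\beta$. Step 2 is unchanged.

In Step 3, $e_t=x_t-U_t$ tends to zero uniformly on the windows, so Lemma 5 is not needed. Since $\|g_t(s,\cdot)\|\le Cd_t(s)$ and $g_t\to0$, the one-step Taylor remainder for $U$ is at most

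$$C\sum_{s\notin K}\|g_t(s,\cdot)\|^2=o(1)\,d_t(\mathcal S\setminus K).$$

Thus (21) holds and $x_t$ converges.

For Lemma 6, replace $\mathbf 1\{s_t=s\}$ by $d_t(s)$ throughout. Inequality (13) becomes

$$u_{t+1}(a)-u_t(a)=\nu_t\big(-\hat A_t(s,a)+o(1)\big),$$

and the same deductions are now deterministic. Activity passes from $s$ to $s'$ because $d_t(s')\ge\lambda_t(s,a)p(s'|s,a)$. In Step 4, $n\cdot\omega_t=x_t$ already converges. This proves the convergence claims.

For the rate, let $\Delta_t=F^*-F(J_t)$. We may assume that $\Delta_t>0$ for all $t$. Fix $\epsilon>0$ and a limit point $\bar\pi$ of $\pi_t$. For $\pi$ near $\bar\pi$ we have $\lambda_{\bar\pi}\le(1+\epsilon)\lambda_\pi$. If $\pi$ is also suboptimal, then

$$F^*-F(J(\pi))\le(1+\epsilon)\nabla F(J(\pi))\cdot(J(\bar\pi)-J(\pi)). \tag{24}$$

For concave $F$, (24) is immediate. Otherwise, put $n=n(J(\pi))$ and $h=n\cdot(J(\bar\pi)-J(\pi))>0$. The point $J(\bar\pi)-hn$ lies on the tangent hyperplane at $J(\pi)$, so pseudoconcavity gives $F(J(\bar\pi)-hn)\le F(J(\pi))$. The mean value theorem and continuity of $\nabla F$ then give (24).

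For large $t$, the policy $\pi_t$ lies in one of these neighborhoods. The entries of $g_t$ sum to zero, so (3), (4) and (24) give

$$\Delta_t\le(1+\epsilon)\sum_{s,a}\frac{\lambda_{\bar\pi}(s,a)}{\lambda_t(s,a)}g_t(s,a)\le\frac{(1+\epsilon)^2}{2}\|g_t\|_1\le\frac{(1+\epsilon)^2}{2}\sqrt{|\mathcal S||\mathcal A|}\,\|g_t\|.$$

Together with (23), this yields

$$\frac1{\Delta_{t+1}}-\frac1{\Delta_t}\ge\frac{2\beta}{(1+\epsilon)^4|\mathcal S||\mathcal A|}.$$

Sum over $t$ and let $\epsilon\to0$. ∎

## V. Examples

*Discounted problems.* Consider any finite problem with discount factor $\gamma<1$ and any initial distribution. Delete the unreachable states. Add a state $o$ that is entered with probability $1-\gamma$ after each action at an original state, and from which the process restarts with the initial distribution. Assumption 1 then holds. On the original states, $\lambda_\pi$ is a policy-independent multiple of the discounted occupancy measure.

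Theorem 2 therefore applies to ordinary discounted softmax policy gradient. With $F$ linear, it shows that the full-support hypothesis of [3], [15] is not needed for convergence to the optimal value from that initial distribution, or for the asymptotic rate $1/t$.

*Quasiconcavity is needed.* Suppose a smooth $F$ on a convex domain is not quasiconcave. Then there is a segment $[x,y]$ with an interior point $z$ such that $F(z)<\min(F(x),F(y))$. Moving $x$ toward $z$, we can arrange that

$$F(z)<F(x)=\max_{[x,z]}F<F(y).$$

Take one state and two actions with rewards $x$ and $y$, and start with $J$ close to $x$. A gradient step with $\beta\le1/L$ does not decrease the objective anywhere along the step. The iterates therefore never cross $z$, and they remain bounded away from the optimal value.

*A bijective parametrization is not enough.* Take one state, three actions with rewards $1,0,-1$, and $F(J)=J$. Use logits $(x,0,y)$ with $x=2\vartheta_1+\vartheta_2$ and $y=\vartheta_1$. This is a diffeomorphism from $\mathbb R^2$ onto the interior of the policy simplex. The derivatives of $J$ in $x$ and $y$ are $g_x=\pi_1(1-J)$ and $g_y=-\pi_3(1+J)$.

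In the region where $y\le0$ and $x-y\le-\log9$, we have $-1/2\le J<0$, $g_x\le\pi_3/6$ and $g_y\le-\pi_3/2$. A gradient step in $\vartheta$ changes $y$ by $\beta(2g_x+g_y)\le0$ and changes $x-y$ by $\beta(3g_x+g_y)\le0$. The region is invariant, so $J_t<0$ forever, although the optimum is $1$. Related failures of log-linear policies appear in [28]. Theorems 1 and 2 thus depend on the tabular cancellation in (13) as well as on hidden quasiconcavity.

## VI. Conclusion

In finite models with a common recurrent state, tabular softmax actor-critic converges globally for every twice continuously differentiable pseudoconcave objective. This includes the Omega ratio when downside risk is positive. Neither a Lipschitz inverse parametrization nor a lower bound on state frequencies is required. The guarantees are asymptotic, and the lower bounds of [16] show that the transient can be very long even with exact gradients. We have not treated communicating models without a common recurrent state, nonsmooth objectives, or approximate critics.
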